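\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\Ht}{\mathcal{H}_t}
\allowdisplaybreaks

\begin{document}
\title{Evolutionarily Stable Learning for Spectrum Access by Many Users: The Price of Not Exchanging Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much secondary users lose by learning unknown channels without exchanging information. We consider a continuum of identical users and independent finite-state channels that are i.i.d.\ over time. State probabilities are bounded away from zero, and every channel is used at equilibrium. Loss is the potential gap to the evolutionary equilibrium. We show that any mechanism that sees the entire past of all channels can be matched by a local mechanism, in which each user sees only the channel it senses. The total extra expected loss is bounded independently of the mechanism, the channel statistics and the horizon. The worst-case price in slot $t$ is $t^{-1}\exp(-\Theta((\ln t)^{1/3}))$. It follows that, for every prior on the statistics, some local mechanism is globally evolutionarily stable among local mechanisms. Under replicator selection with a small step, it survives almost surely even against a Bayesian who observes all channels. For two-state Markovian channels with known transition probabilities, we give a necessary and sufficient condition for such survival.
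\end{abstract}

\section{Introduction}
Secondary users in a cognitive radio network must spread themselves over licensed channels whose qualities they do not know. Each user senses one channel per slot. A control channel would let the users pool their observations, at a cost in spectrum and energy. A basic design question is how much this exchange is worth.

Chen and Huang in \cite{CH} studied the question through evolutionary games in the many-users regime. They showed that, with known statistics, the allocation that equalizes throughput is globally evolutionarily stable. They also proposed a learning mechanism based on local observations, and argued from its mean dynamics that it reaches the same allocation on the time average, though more slowly. Two issues remain. Convergence on the time average does not measure what is lost along the way. Also, a stable allocation does not make the \emph{mechanism} stable, since users who learn faster may displace those who learn slowly.

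Another line of work treats spectrum access as a multi-player bandit problem. Lai \emph{et al.} in \cite{Lai} and Liu and Zhao in \cite{LZ} designed decentralized learning policies. Boursier and Perchet in \cite{BP} approached centralized regret by sending messages through collisions. Liu and Sellke in \cite{LS} showed that instance-dependent regret must deteriorate when all communication is excluded. For shareable channels, Xu \emph{et al.} in \cite{Xu} gave a policy from which a single deviating user gains $O(\ln T)$ in $T$ slots. These results concern finitely many players, so their bounds are not directly comparable with ours. They do not compare local learning with an arbitrary pooled learner up to an additive constant, and they do not give exact stability against mutants of arbitrary share.

In this paper, we settle both issues for a continuum of identical users. We assume independent finite-state channels, state probabilities bounded away from zero, and an equilibrium that uses every channel. The channels are i.i.d.\ over time except in the last item below. A \emph{pooled} mechanism sees the past of all channels, while a \emph{local} mechanism lets each user see only its own sensing results. Our results are as follows:
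\begin{itemize}
\item \emph{Bounded value of information exchange}: every pooled mechanism can be matched by a local one, simultaneously for all channel statistics and all horizons, up to a constant total expected loss of potential (Theorem \ref{t:class}).
\item \emph{Sharp price per slot}: the worst-case extra loss in slot $t$ is $t^{-1}\exp(-\Theta((\ln t)^{1/3}))$ (Theorems \ref{t:class} and \ref{t:lower}). It is summable, but it is not $O(t^{-1-c})$ for any $c>0$.
\item \emph{Evolutionarily stable learning}: for every prior, some local mechanism is globally evolutionarily stable among local mechanisms over an undiscounted infinite horizon. Its population state is unique. Under selection with a small step, it survives against every pooled mechanism (Theorem \ref{t:ess}).
\item \emph{A simple prior-free rule}: under equal sharing, a rule that stores one channel and one number approaches equilibrium in a time governed by the average channel quality, with no further dependence on the number of channels (Theorem \ref{t:record}).
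\item \emph{Markovian channels}: for two-state chains with known transition probabilities, we characterize when a local mechanism can survive against all pooled ones (Theorem \ref{t:markov}).
\end{itemize}

Section \ref{s:model} gives the model, and Section \ref{s:egt} defines stability for mechanisms. Sections \ref{s:pooled} and \ref{s:local} treat pooled and local information, respectively. Section \ref{s:further} presents the prior-free rule and the Markovian case, and Section \ref{s:concl} concludes. The proofs are in the Appendix.

\section{System Model}\label{s:model}
We use the slotted model of \cite{CH} with $M\ge2$ channels and finitely many rate levels.
\begin{itemize}
\item \emph{Channel State}: channel $m$ has a state $S_m(t)\in\{0,1,\dots,Q\}$ in slot $t$. State $0$ is busy and has rate $b_{m,0}=0$. A state $q\ge1$ is idle and has a known rate $b_{m,q}>0$. We write $r_m(t)=b_{m,S_m(t)}$. The case $Q=1$ is the usual idle/busy model.
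\item \emph{Channel Statistics}: given $\theta$, the states are independent across channels and slots, with $\Pr\{S_m(t)=q\}=\theta_{m,q}\ge\delta$ for all $q\geq0$. Here $0<\delta<1/(Q+1)$ is fixed. The unknown vector $\theta=(\theta_{m,q})_{m,\,q\ge1}$ ranges over a compact convex set $\Omega\subset\mathbb R^d$, where $d=MQ$. The mean rate is $w_m(\theta)=\sum_q\theta_{m,q}b_{m,q}$.
\item \emph{Sensing and Contention}: in each slot, a user selects one channel, observes its state and contends for it. The population state $x$ lies in the simplex $\Delta$ of distributions over channels. A user on channel $m$ has throughput $r_m(t)G(x_m)$. The function $G$ is positive and $C^2$ on $(0,1]$, with $G'<0$ and $vG(v)$ bounded.
\item \emph{Equilibrium}: for each $\theta\in\Omega$, we assume that there is a state $x^*(\theta)$ with positive coordinates at which $w_m(\theta)G(x_m^*(\theta))$ does not depend on $m$.
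\end{itemize}

Equal sharing, the case $\lambda_{\max}=\infty$ of \cite{CH}, is $G(v)=1/v$ up to scale. It has $x_m^*=w_m/\sum_lw_l$. Random backoff with $\lambda_{\max}\geq2$ mini-slots is $G(v)=g(Nv)$, where
\[
g(k)=\frac1{\lambda_{\max}}\sum_{j=1}^{\lambda_{\max}-1}\Big(\frac j{\lambda_{\max}}\Big)^{k-1}.
\]
It satisfies the equilibrium assumption for all large $N$, because $g(N/M)/g(0)\to0$.

We measure the loss of a state $x$ by the Lyapunov function of \cite{CH},
\begin{equation}\label{e:loss}
\ell_\theta(x)=\sum_{m=1}^Mw_m(\theta)\int_{x_m}^{x^*_m(\theta)}G(v)\,dv\ \in[0,\infty].
\end{equation}
Under equal sharing, this is $\sum_mw_m$ times the Kullback--Leibler divergence $\mathrm{KL}(x^*\|x)$.

Let $\Ht$ be the history of all channel states before slot $t$. We compare two kinds of mechanism.
\begin{itemize}
\item A \emph{pooled mechanism} is any sequence $y=(y(t))_{t\ge1}$ in which $y(t)\in\Delta$ is a function of $\Ht$. This covers users who exchange all their observations and choices.
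\item In a \emph{local mechanism}, the users independently draw deterministic rules from a common distribution. A rule selects the next channel from the states that its user has sensed so far. The population state $x_m(t)$ is the probability that a user selects $m$, given $\Ht$.
\end{itemize}
Every local mechanism is also a pooled mechanism. Local users ignore contention outcomes, so they cannot even communicate through collisions. With $N$ users, the empirical state differs from $x(t)$ by at most $1/N$ in mean square. All our results concern the continuum state $x(t)$.

We write $|\cdot|$ for the Euclidean norm. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $M,Q,\delta,G$ and the rates.

\section{Evolutionary Stability of Mechanisms}\label{s:egt}
We take whole mechanisms as the strategies of the evolutionary game. Suppose that the overall population state is $z$ in slot $t$. A group with state $x$ then has the per-user throughput
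\[
U_t(x,z)=\sum_{m:\,x_m>0}r_m(t)\,x_mG(z_m).
\]
Let $\theta$ be drawn from a prior $\mu$ on $\Omega$. We write $E$ for expectation under this prior, and $E_\theta$ for expectation at a fixed $\theta$.

\begin{defn}\label{d:ess}
A local mechanism $x$ is \textbf{globally evolutionarily stable} if, for every local mechanism $y$ with a different population state at some history and every $\epsilon\in(0,1)$,
\[
\liminf_{T\to\infty}\sum_{t=1}^TE\big[U_t(x(t),z(t))-U_t(y(t),z(t))\big]>0,
\qquad z=(1-\epsilon)x+\epsilon y .
\]
\end{defn}

We can also let the shares evolve. Suppose that $x$ has share $\lambda(t)$ and a competitor $y$ has the rest, so that $z(t)=\lambda(t)x(t)+(1-\lambda(t))y(t)$. Starting from any $\lambda(1)\in(0,1)$, the replicator dynamics are
\begin{equation}\label{e:rep}
\lambda(t+1)=\lambda(t)\big[1+\alpha\big(U_t(x(t),z(t))-U_t(z(t),z(t))\big)\big].
\end{equation}
Throughout, $0<\alpha\le\alpha_0$, where $\alpha_0$ is a small constant of the model. In particular $\alpha U_t(z,z)\le1/2$. The share $1-\lambda(t)$ obeys the same equation with $y$ in place of $x$, so $\lambda(t)$ stays in $(0,1)$.

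\begin{defn}
Mechanism $x$ \textbf{survives} against $y$ if $\inf_t\lambda(t)>0$. It \textbf{dies out} if $\lambda(t)\to0$.
\end{defn}

Harley in \cite{Harley} raised the question of which learning rule is evolutionarily stable. He proposed choosing actions in proportion to their accumulated payoffs, and the learning mechanism of \cite{CH} is a rule of this type. The link between concave potentials and global stability is standard \cite{Sandholm}. Survival has been studied in asset markets by Blume and Easley \cite{BE}, Amir \emph{et al.} \cite{AES}, and Drokin and Zhitlukhin \cite{DZ}. The surviving strategies of \cite{AES,DZ} use the conditional law of the payoffs given all available information. We ask whether survival is possible when no user has that information.

\section{Spectrum Access With Pooled Information}\label{s:pooled}
Let $\hat\theta(t)=E[\theta\mid\Ht]$, which lies in $\Omega$. The \emph{Bayes mechanism} is $x^B(t)=x^*(\hat\theta(t))$. The difference $\ell_\theta(x)-\ell_\theta(x^B)$ is linear in $\theta$. Hence every pooled mechanism $x$ satisfies
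\begin{equation}\label{e:dec}
E\,\ell_\theta(x(t))=E\,\ell_\theta(x^B(t))+E\,\ell_{\hat\theta(t)}(x(t)).
\end{equation}
Thus $x^B$ has the least expected loss. It also decides which mechanisms survive.

\begin{thm}\label{t:surv}
Let $x$ be a pooled mechanism, and let $\mathcal E$ be the event that $\sum_t|x(t)-x^B(t)|^2<\infty$.
\begin{enumerate}
\item[(a)] For every pooled mechanism $y$, almost surely on $\mathcal E$, $x$ survives against $y$.
\item[(b)] Almost surely outside $\mathcal E$, $x$ dies out against $x^B$.
\end{enumerate}
The same holds for any channel process in which the conditional laws of the $S_m(t)$ given $\Ht$ form a point $\hat\theta(t)\in\Omega$.
\end{thm}

The proof, in Section \ref{p:surv}, adapts the submartingale argument of \cite{AES,DZ} to a general $G$. The theorem shows that convergence to $x^*(\theta)$ is not enough. Even a persistent distance of order $t^{-1/2}$ from $x^B(t)$ leads to extinction.

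\section{Learning With Local Information}\label{s:local}
\subsection{The Learning Mechanism}
Each user sees a random part of the history, and the population state averages the users' decisions. Such averaging works well for regular estimators \cite{ZDW}, but it blurs sharp decisions \cite{BY}. For a general prior, the Bayes mechanism is nonlinear on the scale $t^{-1/2}$, which is also the scale of a user's sampling noise. We therefore let each user exaggerate its estimate so that the exaggeration cancels the blur. We use a deconvolution kernel in the spirit of Stefanski and Carroll \cite{SC}, built on the sinc function with a Gaussian multiplier \cite{SS}.

The equilibrium is unique since $G$ is decreasing. By the implicit function theorem, $x^*$ is $C^2$ on a neighborhood of $\Omega$. Fix $\kappa>0$ with $x_m^*\ge2\kappa$ on $\Omega$, so that $M\kappa\le1/2$. Let $\Delta_\kappa=\{x\in\Delta:\min_mx_m\ge\kappa\}$. Blending $x^*$ with the uniform vector through a smooth cutoff gives a map $\bar x:\mathbb R^d\to\Delta_\kappa$. It equals $x^*$ on $\Omega$ and has bounded first and second derivatives.

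Fix a slot $t$ and put $n=t-1$. Let $\phi_s\in\{0,1\}^d$ have the coordinates $I_{\{S_m(s)=q\}}$, and let $\bar\phi=\frac1n\sum_{s\le n}\phi_s$. With $\eta_{m,q}(\theta)=\ln(\theta_{m,q}/\theta_{m,0})$, define
\begin{equation}\label{e:F}
F(u)=\frac{\int\theta\,e^{n\eta(\theta)\cdot u}\prod_m\theta_{m,0}^n\,d\mu(\theta)}{\int e^{n\eta(\theta)\cdot u}\prod_m\theta_{m,0}^n\,d\mu(\theta)},\qquad u\in\mathbb R^d .
\end{equation}
Bayes' rule gives $\hat\theta(t)=F(\bar\phi)$. Set
\[
a=\sqrt{\frac2{\kappa n}},\qquad R=\sqrt{\frac{\ln n}{10d}},\qquad D(u)=\frac{F(u)-u}a .
\]
Let $\tilde D$ be $D$ with each coordinate clipped to $[-\ln n,\ln n]$. The kernel is
\begin{equation}\label{e:k}
k(v)=\prod_{i=1}^dk_1(v_i),\qquad k_1(v)=\frac{\sqrt2}{2\pi}\,e^{-v^2/2}\int_{-R}^Re^{\omega^2}\cos(2\omega v)\,d\omega .
\end{equation}
Finally, let $\Sigma_s=\frac12(\operatorname{diag}\phi_s-\kappa\phi_s\phi_s^{\top})$ and $\Sigma(\theta)=E_\theta\Sigma_s$. The matrix $\Sigma(\theta)$ is polynomial in $\theta$, and its eigenvalues lie in $[0,1/2]$.

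In Algorithm \ref{a:main}, a user collects vectors $Y_s$ by random probing. Let $\bar Y=\frac1n\sum_{s\le n}Y_s$, and let $\check\theta$ be the projection of $\bar Y$ onto $\Omega$. The user draws a fresh standard Gaussian vector $\gamma$ and computes
\begin{equation}\label{e:est}
V=\bar Y+a\big(I-\Sigma(\check\theta)\big)^{1/2}\gamma,\qquad
\tilde\theta=\bar Y+a\int_{\mathbb R^d}\tilde D(V+av)\,k(v)\,dv .
\end{equation}
The threshold $n_0$ in the algorithm is a large constant that does not depend on $\mu$.

\begin{algorithm}[ht]
\caption{Local Learning Mechanism for a Prior $\mu$}\label{a:main}
\begin{algorithmic}[1]
\For{each slot $t$, independently for each user}
\State \textbf{set} $Y_t=0$ and \textbf{toss} a coin with heads probability $M\kappa$.
\If{heads}
\State \textbf{access} a uniformly random channel $m$ (a probe).
\State \textbf{set} coordinate $(m,S_m(t))$ of $Y_t$ to $1/\kappa$ if $S_m(t)\ge1$.
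\ElsIf{$t-1<n_0$}
\State \textbf{access} a uniformly random channel.
\Else
\State \textbf{compute} $\tilde\theta$ by (\ref{e:est}).
\State \textbf{access} channel $m$ with probability $(\bar x_m(\tilde\theta)-\kappa)/(1-M\kappa)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The other users offset the load of the probes, so $x(t)=E[\bar x(\tilde\theta)\mid\Ht]$ for $n\ge n_0$. We make no claim that the integral in (\ref{e:est}) is cheap to evaluate.

\subsection{The Price of Local Information}
\begin{thm}\label{t:bayes}
There are constants $c,C$ such that, for every prior $\mu$ on $\Omega$ and every $t\ge1$, Algorithm \ref{a:main} satisfies
\begin{equation}\label{e:rate}
E\,\ell_{\hat\theta(t)}(x(t))\le\varepsilon_t:=\frac Ct\exp\big(-c(\ln t)^{1/3}\big).
\end{equation}
\end{thm}

The proof is in Section \ref{p:bayes}. The prior needs no density or smoothness. The series $\sum_t\varepsilon_t$ converges, by comparison with $\int_0^\infty e^{-cu^{1/3}}du$. We denote its sum by $C_0$. Since the bound is uniform over priors, we can remove the prior altogether. This is our main result.

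\begin{thm}\label{t:class}
For every pooled mechanism $y$, there is a local mechanism $x$ such that
\[
E_\theta\,\ell_\theta(x(t))\le E_\theta\,\ell_\theta(y(t))+\varepsilon_t\qquad\text{for all }\theta\in\Omega\text{ and }t\ge1 .
\]
In particular, for all $\theta\in\Omega$ and all $T$,
\[
\sum_{t=1}^TE_\theta\,\ell_\theta(x(t))\le\sum_{t=1}^TE_\theta\,\ell_\theta(y(t))+C_0 .
\]
\end{thm}

The proof is in Section \ref{p:class}. The mechanism $y$ may test hypotheses, select among models or exploit relations between channel qualities. To state a converse, define
\[
\mathrm{Price}(t)=\sup_{y}\ \inf_{x}\ \sup_{\theta\in\Omega}\ \big\{E_\theta\,\ell_\theta(x(t))-E_\theta\,\ell_\theta(y(t))\big\},
\]
where $x$ is local, and $y$ is pooled with finite expected loss.

\begin{thm}\label{t:lower}
For all large $t$, $\mathrm{Price}(t)\ge t^{-1}\exp(-C(\ln t)^{1/3})$. Hence
\[
\mathrm{Price}(t)=t^{-1}\exp\big(-\Theta((\ln t)^{1/3})\big).
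\]
\end{thm}

The proof is in Section \ref{p:lower}. It covers all local mechanisms, including those that sense adaptively. The hard instance is a two-point prior that depends on $t$.

\subsection{Evolutionarily Stable Learning}
Theorem \ref{t:bayes} makes the total loss relative to the Bayes mechanism finite. We can therefore minimize it without discounting.

\begin{thm}\label{t:ess}
For every prior $\mu$ on $\Omega$, there is a globally evolutionarily stable local mechanism $x^\circ$. All such mechanisms have the same population state. Moreover:
\begin{enumerate}
\item[(a)] $\sum_{t\geq1}E\,\ell_{\hat\theta(t)}(x^\circ(t))\le C_0$.
\item[(b)] For every pooled $y$, every $\epsilon\in(0,1)$ and every $T$, the mixture $z=(1-\epsilon)x^\circ+\epsilon y$ satisfies
\[
\sum_{t=1}^TE\,U_t(x^\circ(t),z(t))\ge\sum_{t=1}^TE\,U_t(z(t),z(t))-C_0 .
\]
\item[(c)] For every pooled $y$, $x^\circ$ survives against $y$ almost surely under the prior $\mu$.
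\end{enumerate}
Algorithm \ref{a:main} also has properties (a)--(c).
\end{thm}

The proof is in Section \ref{p:ess}. This answers the existence part of Harley's question for sensing-only rules in our model. Each user sees only one channel per slot, yet the stable population follows a Bayesian observer of all channels with a finite total error.

\section{A Prior-Free Rule and Markovian Channels}\label{s:further}
\subsection{A Prior-Free Rule for Equal Sharing}
Let $b=\max_{m,q}b_{m,q}$. Algorithm \ref{a:rec} adapts random-key reservoir sampling \cite{ES}. A user probes only when the result could replace its stored sample.

\begin{algorithm}[ht]
\caption{Record Mechanism}\label{a:rec}
\begin{algorithmic}[1]
\State \textbf{set} the record $u^\star=1$ and an arbitrary home channel $m^\star$.
\For{each slot $t$, independently for each user}
\State \textbf{draw} $u_t$ uniformly from $(0,1)$.
\If{$u_t<u^\star$}
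\State \textbf{access} a uniformly random channel $m$.
\State \textbf{set} $(m^\star,u^\star)=(m,u_t)$ with probability $r_m(t)/b$.
\Else
\State \textbf{access} $m^\star$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t:record}
Let $G(v)=1/v$. Put $\Lambda_m=\sum_{s<t}r_m(s)/(Mb)$ and $\Lambda=\sum_m\Lambda_m$. Algorithm \ref{a:rec} has the following properties.
\begin{enumerate}
\item[(a)] On every history with $\Lambda>0$, $\sum_m|x_m(t)-\Lambda_m/\Lambda|\le2/\Lambda$.
\item[(b)] For $t\geq2$, $E_\theta\|x(t)-x^*(\theta)\|_1\le2/\sqrt J+8/J$, where $J=(t-1)\sum_mw_m(\theta)/(Mb)$.
\item[(c)] For every pooled $y$ and Lebesgue-almost every $\theta\in\Omega$, it survives against $y$ almost surely.
\end{enumerate}
\end{thm}

The proof is in Section \ref{p:record}. By (a), the population as a whole follows Harley's proportional rule, applied to the rates of all channels. The bound in (b) involves only the average channel quality. For large $M$, the population can thus be near equilibrium long before any user has sensed every channel.

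\subsection{Markovian Channels}
Chen and Huang observed numerically that their mechanism still approaches the static equilibrium on Markovian channels. Survival is more demanding, because a pooled competitor can predict the next slot from the current one.

Let $Q=1$, and let the channels be independent stationary Markov chains with known transition probabilities in $[\delta,1-\delta]$. Then $x^B(t+1)=f(S(t))$ for a fixed map $f:\{0,1\}^M\to\Delta$.

\begin{thm}\label{t:markov}
In this Markovian model, some local mechanism survives almost surely against every pooled mechanism if and only if there are vectors $v_1,\dots,v_M$ such that
\begin{equation}\label{e:mk}
f(s)=f(0)+\sum_ls_lv_l\quad\text{and}\quad\tfrac12\|v_l\|_1\le f_l(s)\qquad\text{for all }s\text{ and }l .
\end{equation}
If (\ref{e:mk}) holds, some local mechanism has $x(t)=x^B(t)$ for all $t\ge2$. Otherwise, every local mechanism dies out almost surely against $x^B$.
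\end{thm}

The proof is in Section \ref{p:markov}. As an example, take equal sharing, and let each channel change state with probability $p$ per slot.
\begin{itemize}
\item For two channels with equal rates, $f_1(s)=\frac12+(\frac12-p)(s_1-s_2)$. Survival is possible exactly when $1/4\le p\le3/4$.
\item For $M\ge3$ and $p\ne1/2$, $f_3$ has a nonzero mixed difference in $(s_1,s_2)$, because $1/v$ is strictly convex. Survival is possible only in the memoryless case $p=1/2$.
\end{itemize}

\section{Conclusion}\label{s:concl}
We studied a continuum of identical users on i.i.d.\ finite-state channels, with state probabilities bounded below and all channels used at equilibrium. In this setting, exchanging observations saves only a bounded total loss, and we found the price per slot up to the constant in its exponent. The bound yields an evolutionarily stable local learning mechanism that survives against all pooled competitors. Channel memory can destroy this conclusion.

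The constants in Theorems \ref{t:bayes}--\ref{t:ess} depend on $M$, and their best dependence is open. Finite populations, heterogeneous users and equilibria with unused channels are not covered.

\section{Appendix}
\subsection{Preliminaries}
Let $\tilde G(v)=G(\max\{v,\kappa\})$, which is bounded and Lipschitz on $[0,1]$. Since $G'\le-c$ on $[\kappa,1]$,
\begin{equation}\label{e:mono}
(\tilde G(v)-G(u))(u-v)\ge c(u-v)^2\qquad(2\kappa\le u\le1,\ 0\le v\le1).
\end{equation}
For $v<\kappa$, this uses $u-\kappa\ge(u-v)/2$. The same bound holds with $G(v)$ in place of $\tilde G(v)$ for $v>0$. By the equilibrium condition, we may replace $G(v)$ in (\ref{e:loss}) by $G(v)-G(x_m^*)$. Therefore
\begin{equation}\label{e:quad}
\ell_\theta(x)\ge c|x-x^*(\theta)|^2\ \text{ on }\Delta,\qquad
\ell_\theta(x)\le C|x-x^*(\theta)|^2\ \text{ on }\Delta_\kappa .
\end{equation}

We use two standard facts.
\begin{itemize}
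\item \emph{Robbins--Siegmund} \cite{RS}: let nonnegative adapted sequences satisfy $E[W_{t+1}\mid\Ht]\le W_t+A_t-B_t$. Then, almost surely on $\{\sum A_t<\infty\}$, $W_t$ has a finite limit and $\sum B_t<\infty$.
\item \emph{Lindeberg replacement}: let $\xi_s$ be independent centered vectors in $\mathbb R^d$, and let the third derivatives of $h$ be bounded by $L$. Replacing the $\xi_s$ by independent centered Gaussians with the same covariances changes $Eh(\sum_s\xi_s)$ by at most $CL\sum_sE|\xi_s|^3$.
\end{itemize}

\subsection{Proof of Theorem \ref{t:surv}}\label{p:surv}
Fix a slot, and write $e_x=|x-x^B|$ and $e_z=|z-x^B|$. We claim that
\begin{equation}\label{e:drift}
E\Big[\ln\frac{\lambda(t+1)}{\lambda(t)}\ \Big|\ \Ht\Big]\ge c\,e_z^2-C\,e_x^2,
\end{equation}
where the constants may also depend on $\alpha$.

Suppose first that $e_x\le\kappa$, so that $x\in\Delta_\kappa$. Put
\[
X=\sum_mr_m(t)\tilde G(z_m)(x_m-z_m).
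\]
If $z_m<\kappa$, then $x_m-z_m>0$ and $\tilde G(z_m)\le G(z_m)$. Hence $X\le U_t(x,z)-U_t(z,z)$. Also $|X|\le C(e_x+e_z)$. The equilibrium condition at $\hat\theta$ and (\ref{e:mono}) give
\begin{align*}
E[X\mid\Ht]&=\sum_mw_m(\hat\theta)\big(\tilde G(z_m)-G(x_m^B)\big)\big((x_m^B-z_m)+(x_m-x_m^B)\big)\\
&\ge c\,e_z^2-Ce_ze_x\ \ge\ \tfrac c2e_z^2-C'e_x^2 .
\end{align*}
For small $\alpha_0$, we have $|\alpha X|\le1/2$, and so $\ln(1+\alpha X)\ge\alpha X-\alpha^2X^2$. Decreasing $\alpha_0$ if necessary gives (\ref{e:drift}).

If $e_x>\kappa$, the left side of (\ref{e:drift}) is at least $-\ln2$, while $e_z^2\le2$. So (\ref{e:drift}) holds after increasing $C$.

Apply the Robbins--Siegmund theorem to $W_t=-\ln\lambda(t)$. This proves (a).

For (b), take $y=x^B$ and apply (\ref{e:drift}) to the share $1-\lambda(t)$ of $x^B$. Almost surely, $\lambda(t)$ converges and
\[
\sum_t|z(t)-x^B(t)|^2=\sum_t\lambda(t)^2|x(t)-x^B(t)|^2<\infty .
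\]
Outside $\mathcal E$, the limit of $\lambda(t)$ must be zero. The only property of the channel process used here is that $E[r_m(t)\mid\Ht]=w_m(\hat\theta(t))$ with $\hat\theta(t)\in\Omega$. \qed

\subsection{Proof of Theorem \ref{t:bayes}}\label{p:bayes}
For $n<n_0$, the population state is uniform and its loss is bounded. Assume $n\ge n_0$. Put $K=R^{1/3}\geq1$, and define
\[
\psi(v)=\prod_{i=1}^d\psi_1(v_i),\qquad\psi_1(v)=\frac{\sin Rv}{\pi v}\,e^{-v^2/4}.
\]
Then $\|\psi_1\|_1\le CR$ and $\int_{|v|>K}|\psi_1|\le Ce^{-K^2/4}$. We first record a contour estimate of the type used in \cite{SS}.

\begin{lem}\label{l:sinc}
Let $0<\tau\le1$. Suppose that $h$ is holomorphic near the rectangle $|\mathrm{Re}\,v|\le K$, $|\mathrm{Im}\,v|\le\tau$, and that $|h|\le A$ on it. Then
\[
\Big|\int_{-K}^Kh(v)\psi_1(v)\,dv-h(0)\Big|\le CA\big(K\tau^{-1}e^{-R\tau}+e^{-K^2/4}\big).
\]
\end{lem}
\begin{proof}
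Move the path to the lower half of the boundary of the rectangle. On that path, write the integrand as
\[
h(v)e^{-v^2/4}\,\frac{e^{iRv}-e^{-iRv}}{2\pi iv}.
\]
Move the term containing $e^{iRv}$ to the upper half of the boundary. The pole at $0$ contributes $h(0)$. The two remaining integrands are at most $CA\tau^{-1}e^{-R\tau}$ on their horizontal sides, and at most $CAe^{-K^2/4}$ on their vertical sides.
\end{proof}

\emph{Step 1: reduction to the average estimate.}
Let $\rho=|\theta-\bar\phi|/a$. By Hoeffding's inequality, there is $c_0>0$ with $E_\theta e^{c_0\rho^2}\le C$ for all $\theta$. Since $|D(\bar\phi)|\le E[\rho\mid\Ht]$, we obtain
\begin{equation}\label{e:mom}
Ee^{c_0\rho^2}\le C,\qquad E|D(\bar\phi)|^4\le C .
\end{equation}

By (\ref{e:k}), $k$ and its derivatives of order at most three have $L^1$ norm at most $CR^{d+3}e^{dR^2}=CR^{d+3}n^{1/10}$. Hence the function
\[
H(u)=\int\tilde D(\bar\phi+av)\,k(v-u)\,dv
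\]
and its derivatives of order at most three are bounded by $Cn^{1/8}$, on every history. In this notation,
\[
\tilde\theta=\bar Y+aH\big((V-\bar\phi)/a\big),\qquad\hat\theta=\bar\phi+aD(\bar\phi).
\]
Given $\Ht$, the $Y_s$ are independent and bounded, with means $\phi_s$. Thus $E|\bar Y-\bar\phi|^4\le Cn^{-2}$. Together with (\ref{e:mom}), this gives $E|\tilde\theta-\hat\theta|^4\le Cn^{-3/2}$.

Expand $\bar x$ around $\hat\theta$ with a second-order remainder. Since $x(t)\in\Delta_\kappa$, (\ref{e:quad}) yields
\begin{equation}\label{e:red}
E\,\ell_{\hat\theta}(x(t))\le C\,E\big|E[\tilde\theta\mid\Ht]-\hat\theta\big|^2+Cn^{-3/2}.
\end{equation}

\emph{Step 2: averaging over the users.}
Let $\xi_s=(Y_s-\phi_s)/(na)$. Then
\[
(V-\bar\phi)/a=\sum_{s\le n}\xi_s+\big(I-\Sigma(\check\theta)\big)^{1/2}\gamma .
\]
Given $\Ht$, the $\xi_s$ are independent and centered, with $|\xi_s|\le Cn^{-1/2}$. Since $E[Y_sY_s^\top\mid\Ht]=\kappa^{-1}\operatorname{diag}\phi_s$, their total covariance is $\bar\Sigma=\frac1n\sum_{s\le n}\Sigma_s$.

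Both $\bar\Sigma$ and $\Sigma(\check\theta)$ are within $Cn^{-1/2}$ of $\Sigma(\theta)$ in $L^2$. The square root is Lipschitz on symmetric matrices with eigenvalues in $[1/2,1]$. So replacing $\Sigma(\check\theta)$ by $\bar\Sigma$ changes the conditional mean of $H((V-\bar\phi)/a)$ by at most $Cn^{-3/8}$ in $L^2$.

Next apply Lindeberg replacement to the $\xi_s$, conditionally on $\Ht$ and $\gamma$. This costs at most $Cn^{-3/8}$ more. The argument of $H$ is now standard Gaussian.

For a scalar standard Gaussian $\gamma_1$, completing the square gives
\[
E\big[\sqrt2\,e^{-(v-\gamma_1)^2/2+2i\omega(v-\gamma_1)}\big]=e^{-v^2/4+i\omega v-\omega^2}.
\]
Multiply by $e^{\omega^2}/(2\pi)$ and integrate over $[-R,R]$. We get $Ek_1(v-\gamma_1)=\psi_1(v)$. Consequently,
\begin{equation}\label{e:B}
E\big|E[\tilde\theta\mid\Ht]-\hat\theta\big|^2\le Ca^2\big(E|B|^2+n^{-3/4}\big),\qquad
B:=\int\tilde D(\bar\phi+av)\psi(v)\,dv-D(\bar\phi).
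\end{equation}

\emph{Step 3: the posterior mean is usually holomorphic in a strip.}
Write $\langle\cdot\rangle$ for expectation under the posterior given $\Ht$. Let $\mathcal G$ be the event $\langle e^{c_0\rho^2}\rangle\le e^{K^2}$. By (\ref{e:mom}) and Markov's inequality, $\Pr(\mathcal G^c)\le Ce^{-K^2}$.

Let $\theta'$ be the projection of $\bar\phi$ onto $\Omega$, and put $\zeta=na(\eta(\theta)-\eta(\theta'))$. The map $\eta$ is Lipschitz on $\Omega$, and $|\theta-\theta'|\le a\rho$. Since $na^2=2/\kappa$, we have $|\zeta|\le C\rho$. By (\ref{e:F}),
\begin{equation}\label{e:tilt}
D(\bar\phi+av)=\frac{\langle a^{-1}(\theta-\bar\phi)\,e^{v\cdot\zeta}\rangle}{\langle e^{v\cdot\zeta}\rangle}-v .
\end{equation}
The numerator and denominator are entire functions of $v\in\mathbb C^d$.

Assume that $\mathcal G$ holds, and let $u\in[-K,K]^d$. Jensen's inequality gives $\langle\rho\rangle\le CK$, and then $\langle e^{u\cdot\zeta}\rangle\ge e^{-CK^2}$. Also
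\[
u\cdot\zeta\le CK\rho\le c_0\rho^2/2+C'K^2 .
\]
Let $\langle\cdot\rangle_u$ denote the posterior reweighted by $e^{u\cdot\zeta}$ and normalized. These bounds give $\langle e^{c_0\rho^2/2}\rangle_u\le e^{CK^2}$. By Jensen's inequality again, $\langle\rho\rangle_u\le CK$.

Set $\tau=c_1/K$ for a small constant $c_1$. For $u'\in[-\tau,\tau]^d$,
\[
\big|\langle e^{iu'\cdot\zeta}\rangle_u-1\big|\le C\tau\langle\rho\rangle_u\le\tfrac12 .
\]
So the denominator of (\ref{e:tilt}) does not vanish at $v=u+iu'$. The function (\ref{e:tilt}) is therefore holomorphic near this product of rectangles. On the product, it is bounded by $2\langle\rho\rangle_u+|v|\le CK$.

\emph{Step 4: bounding $B$.}
Choose $n_0$ so that the last bound $CK$ is at most $\ln n$. On $\mathcal G$, no clipping then occurs for $v\in[-K,K]^d$. Apply Lemma \ref{l:sinc} to one coordinate at a time, noting that $R\tau=c_1K^2$. Integration over the other coordinates multiplies each error by at most $(CR)^{d-1}$. The region outside the cube contributes at most $CR^{d-1}e^{-K^2/4}\ln n$. Since $R=K^3$ and $\ln n=10dK^6$, all prefactors are polynomial in $K$. Hence $|B|\le Ce^{-cK^2}$ on $\mathcal G$.

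On every history, $|B|\le CR^d\ln n+|D(\bar\phi)|$. By (\ref{e:mom}) and the Cauchy--Schwarz inequality,
\[
E\big[|B|^2I_{\mathcal G^c}\big]\le CR^{2d+4}e^{-K^2/2}.
\]
Thus $E|B|^2\le Ce^{-cK^2}$, where $K^2=(\ln n/(10d))^{1/3}$. Substitution into (\ref{e:B}) and (\ref{e:red}) proves (\ref{e:rate}). No constant depends on $\mu$. \qed

\subsection{Proof of Theorem \ref{t:class}}\label{p:class}
Keep the probing schedule of Algorithm \ref{a:main}, and fix a slot $t$. An \emph{output rule} $h$ maps each of the finitely many values of $(Y_1,\dots,Y_{t-1})$ to a point of $\Delta_\kappa$. A user that is not probing accesses channel $m$ with probability $(h_m-\kappa)/(1-M\kappa)$. The population state is then $x^h=E[h\mid\Ht]$. The output rules form a compact convex set. Algorithm \ref{a:main} uses one of them, after averaging over $\gamma$.

If $y(t)$ has infinite expected loss for one $\theta$, then it does for all $\theta$, and any $h$ will do. Otherwise, let
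\[
\Psi(h,\theta)=E_\theta\,\ell_\theta(x^h)-E_\theta\,\ell_\theta(y(t)).
\]
This function is jointly continuous, and convex in $h$. By (\ref{e:dec}) and Theorem \ref{t:bayes}, $\min_h\int\Psi(h,\theta)\,d\mu\le\varepsilon_t$ for every prior $\mu$.

For a continuous convex--concave function on a product of compact convex sets, the minimum and maximum commute \cite{Sion}. With the weak topology on priors, this gives
\[
\min_h\max_\theta\Psi(h,\theta)=\max_\mu\min_h\int\Psi(h,\theta)\,d\mu\le\varepsilon_t .
\]
Choose a minimizer for each $t$. The probes do not depend on the output rules, so these choices together form one local mechanism. \qed

\subsection{Proof of Theorem \ref{t:lower}}\label{p:lower}
The idea is that the Bayes mechanism can have a high-frequency component that no local mechanism reproduces. In this proof, $n=t-1$ is large, $R=\sqrt{5\ln n}$ and $K=R^{1/3}$.

Let $P_0$ be the law under which all states are independent and uniform, with expectation $E_0$. Define
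\[
\sigma_1(s)=I_{\{S_1(s)=1\}}-I_{\{S_1(s)=0\}},\qquad\sigma_2(s)=I_{\{S_2(s)=0\}}-I_{\{S_2(s)=1\}}.
\]
Let $\nu^2=4n/(Q+1)$ and $\xi=\nu^{-1}\sum_{s\le n}(\sigma_1(s)+\sigma_2(s))$. Under $P_0$, $\xi$ is symmetric and has variance one.

Let $\theta(v)$ be obtained by multiplying the uniform state probabilities of channels $m=1,2$ by $1+v\sigma_m$. It is affine in $v$, and lies in $\Omega$ for small $|v|$. Put $\beta=\tanh(K/\nu)$, which has order $K/\sqrt n$. Give each of $\theta(\pm\beta)$ prior probability $1/2$. The corresponding laws $P_\pm$ of the history have likelihood ratio $e^{2K\xi}$. Hence
\[
\hat\theta(t)=\theta\big(\beta\tanh(K\xi)\big).
\]
Along $\theta(v)$, $w_1$ has positive derivative and $w_2$ has negative derivative. Differentiating $w_1G(x_1^*)=w_2G(x_2^*)$ shows that some coordinate $x_j^*(\theta(v))$ has a derivative $\chi\ne0$ at $v=0$. Thus
\begin{equation}\label{e:xb}
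x_j^B(t)=x_j^*(\theta(0))+\chi\beta\tanh(K\xi)+O(\beta^2).
\end{equation}

\emph{Local mechanisms.}
Fix a deterministic rule, and condition on the states that it senses in the first $n$ slots. This fixes the sensed positions and the choice in slot $t$. Under $P_0$, the unsensed states remain independent and uniform. At least $n$ of the $2n$ variables $\sigma_m(s)$ are unsensed, and each satisfies
\[
E_0\,e^{iR\sigma_m(s)/\nu}=1-(1+o(1))\frac{R^2}{4n}.
\]
Averaging over the sensed states and over rules, every local mechanism satisfies
\begin{equation}\label{e:loc}
\big|E_0[x_j(t)\sin(R\xi)]\big|\le e^{-R^2/5}=1/n .
\end{equation}

\emph{The Bayes mechanism.}
We use the classical identity
\[
\tanh(Ku)=\int_0^\infty\frac{\sin(\omega u)}{K\sinh(\pi\omega/(2K))}\,d\omega .
\]
For a scalar standard Gaussian $\gamma_1$, it gives
\[
E[\tanh(K\gamma_1)\sin(R\gamma_1)]=\int_0^\infty\frac{e^{-(\omega-R)^2/2}-e^{-(\omega+R)^2/2}}{2K\sinh(\pi\omega/(2K))}\,d\omega
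\ge\frac cKe^{-\pi R/(2K)}\ge e^{-2K^2}.
\]
Here the integrand is nonnegative, and we kept only $\omega\in[R-1,R]$. By Lindeberg replacement, using $\xi$ in place of $\gamma_1$ changes the expectation by at most $CR^3n^{-1/2}=o(e^{-2K^2})$. Since $E_0\sin(R\xi)=0$, (\ref{e:xb}) and (\ref{e:loc}) imply
\[
E_0|x_j(t)-x_j^B(t)|\ge\tfrac12|\chi|\beta e^{-2K^2}-C\beta^2-\frac1n\ge c\,n^{-1/2}e^{-2K^2}.
\]

On every history,
\[
\tfrac12(P_++P_-)\ge\sqrt{P_+P_-}\ge(1-\beta^2)^nP_0\ge e^{-CK^2}P_0 .
\]
By (\ref{e:quad}) and Jensen's inequality, $E\,\ell_{\hat\theta(t)}(x(t))\ge n^{-1}e^{-CK^2}$. Now take $y=x^B$. By (\ref{e:dec}), every local mechanism has at least this much extra loss at one of $\theta(\pm\beta)$. Since $K^2=(5\ln n)^{1/3}$, the lower bound follows. The upper bound is Theorem \ref{t:class}. \qed

\subsection{Proof of Theorem \ref{t:ess}}\label{p:ess}
The deterministic rules form a countable product of finite sets. The distributions on this space form a weakly compact convex set. At a fixed history, $x_m(t)$ is a continuous linear function of the distribution. So the population state processes of local mechanisms form a compact convex set in the product topology.

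On this set, let $\mathcal L(x)=\sum_{t\ge1}E\,\ell_{\hat\theta(t)}(x(t))$. It is lower semicontinuous, being a sum of nonnegative lower semicontinuous terms. It is strictly convex where finite, because $G'<0$ and every history has positive probability. By Theorem \ref{t:bayes}, its infimum is at most $C_0$. Hence it has a unique minimizer $x^\circ$, and (a) holds.

Let $y$ be pooled, and let $z=(1-\epsilon)x^\circ+\epsilon y$. Since $G$ is decreasing,
\begin{equation}\label{e:conc}
E\big[U_t(x^\circ,z)-U_t(z,z)\mid\Ht\big]=\sum_{m:\,z_m>0}w_m(\hat\theta)G(z_m)(x_m^\circ-z_m)\ge\ell_{\hat\theta}(z)-\ell_{\hat\theta}(x^\circ).
\end{equation}
Summing and using (a) proves (b). Part (c) follows from (a), (\ref{e:quad}) and Theorem \ref{t:surv}. These two deductions use only (a), so they also apply to Algorithm \ref{a:main}.

If $y$ is local and differs from $x^\circ$, the same is true of $z$. Moreover,
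\[
U_t(x^\circ,z)-U_t(z,z)=\epsilon\big(U_t(x^\circ,z)-U_t(y,z)\big).
\]
By (\ref{e:conc}), the lower limit in Definition \ref{d:ess} is at least $(\mathcal L(z)-\mathcal L(x^\circ))/\epsilon>0$. Thus $x^\circ$ is globally evolutionarily stable. Two stable mechanisms with different population states would each beat the other at $\epsilon=1/2$, which is impossible. \qed

\subsection{Proof of Theorem \ref{t:record}}\label{p:record}
(a) Fix the history. Let $p_m(s)=r_m(s)/(Mb)$ and $p(s)=\sum_mp_m(s)\le1$. Draw the random channel and the acceptance coin in every slot, whether or not the user probes. Call slot $s$ successful for $m$ if the drawn channel is $m$ and the coin accepts. This has probability $p_m(s)$, independently of $u_s$ and of the other slots.

The record is the least $u_s$ among earlier successful slots, or $1$ if there is none. The home channel comes from the slot that holds the record. Therefore
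\[
x_m(t)=\frac1M\int_0^1\prod_{s<t}(1-up(s))\,du+\sum_{s<t}p_m(s)\int_0^1(1-u)\prod_{s'<t,\ s'\ne s}(1-up(s'))\,du .
\]
Since $1-u\le1-up(s)$, each integral is at most $\int_0^1e^{-u\Lambda}du\le1/\Lambda$. Thus $x_m(t)-\Lambda_m/\Lambda\le1/(M\Lambda)$. These differences sum to zero over $m$, which proves (a).

(b) We have $E_\theta\Lambda_m=Jx_m^*$ and $\operatorname{Var}_\theta\Lambda_m\le Jx_m^*/M$. So $Z=\sum_m|\Lambda_m-Jx_m^*|$ has mean at most $\sqrt J$. When $\Lambda\ge J/2$, part (a) gives
\[
\|x(t)-x^*\|_1\le\frac4J+\frac{|\Lambda-J|}J+\frac ZJ\le\frac{4+2Z}J .
\]
By Chebyshev's inequality, $\Lambda<J/2$ has probability at most $4/(MJ)\le2/J$. The distance is always at most $2$, and (b) follows.

(c) Let $\mu$ be uniform on $\Omega$, and fix $\theta$ in the interior of $\Omega$. Almost surely, $\bar\phi\to\theta$ and $\Lambda$ grows linearly. By (a), $x(t)=x^*(\bar\phi)+O(1/t)$.

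The posterior is a product of Dirichlet laws conditioned on $\Omega$. Before conditioning, it has mean $\bar\phi+O(1/t)$ and variance $O(1/t)$. By Chebyshev's inequality, it eventually puts mass $O(1/t)$ outside $\Omega$. Hence $\hat\theta(t)=\bar\phi+O(1/t)$, and $|x(t)-x^B(t)|=O(1/t)$ almost surely. Theorem \ref{t:surv} and Fubini's theorem give (c). \qed

\subsection{Proof of Theorem \ref{t:markov}}\label{p:markov}
Suppose that (\ref{e:mk}) holds. The coordinates of $v_l$ sum to zero. So its positive and negative parts $v_l^\pm$ both have mass $\sigma_l=\|v_l\|_1/2$. Let $o$ be the vector with $o_m=\min_sf_m(s)>0$. Then
\[
f(s)=o+\sum_l\big(s_lv_l^++(1-s_l)v_l^-\big),\qquad A:=\sum_mo_m=1-\sum_l\sigma_l,\qquad\sigma_l\le o_l .
\]

Let each user be either free or committed. A free user accesses channel $l$ with probability $o_l/A$, and then commits with probability $\sigma_l/o_l$. In the next slot, a committed user draws its channel from $v_l^+/\sigma_l$ if it saw $l$ idle, and from $v_l^-/\sigma_l$ otherwise. It then becomes free.

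In slot $1$, each user is free with probability $A$. The others access an arbitrary channel and then become free. The free share equals $A$ in every slot, and a mass $\sigma_l$ commits on channel $l$. Hence $x(t+1)=f(S(t))$ for all $t\ge1$, and Theorem \ref{t:surv}(a) gives survival.

Conversely, take any local mechanism and fix $\Ht$. The users on channel $l$ have mass $x_l(t)$, and they observe only coordinate $l$ of $S(t)$. So $x(t+1)$ is an affine function of $S(t)$, and its slope in coordinate $l$ has $\ell^1$ norm at most $2x_l(t)$. Let $\mathcal K$ be the compact set of pairs, consisting of a state and a map $\{0,1\}^M\to\Delta$, that have these two properties.

If (\ref{e:mk}) fails, then $(f(s'),f)$ lies outside $\mathcal K$ for some $s'$, and so has positive distance from $\mathcal K$. Thus there is $c>0$, depending on $f$, with the following property. Whatever $\mathcal H_{t-1}$ is, some value of $(S(t-1),S(t))$ gives
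\[
|x(t)-x^B(t)|+|x(t+1)-x^B(t+1)|\ge c .
\]
This value has conditional probability at least $\delta^{2M}$. By the conditional Borel--Cantelli lemma along $t=3,5,7,\dots$, the inequality holds infinitely often almost surely. By Theorem \ref{t:surv}(b), $x$ dies out against $x^B$. \qed

\begin{thebibliography}{99}
\bibitem{CH} X. Chen and J. Huang, ``Evolutionarily stable spectrum access,'' arXiv:1204.2376, 2012.
\bibitem{Lai} L. Lai, H. El Gamal, H. Jiang, and H. V. Poor, ``Cognitive medium access: Exploration, exploitation, and competition,'' \emph{IEEE Trans. Mobile Comput.}, vol. 10, 2011.
\bibitem{LZ} K. Liu and Q. Zhao, ``Distributed learning in multi-armed bandit with multiple players,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{BP} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.
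\bibitem{LS} A. Liu and M. Sellke, ``The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication,'' in \emph{Proc. COLT}, 2022.
\bibitem{Xu} R. Xu, H. Wang, X. Zhang, B. Li, and P. Cui, ``Competing for shareable arms in multi-player multi-armed bandits,'' in \emph{Proc. ICML}, 2023, arXiv:2305.19158.
\bibitem{Harley} C. B. Harley, ``Learning the evolutionarily stable strategy,'' \emph{J. Theor. Biol.}, vol. 89, 1981.
\bibitem{Sandholm} W. H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.
\bibitem{BE} L. Blume and D. Easley, ``Evolution and market behavior,'' \emph{J. Econ. Theory}, vol. 58, 1992.
\bibitem{AES} R. Amir, I. V. Evstigneev, and K. R. Schenk-Hopp\'e, ``Asset market games of survival: A synthesis of evolutionary and dynamic games,'' \emph{Ann. Finance}, vol. 9, 2013.
\bibitem{DZ} Y. Drokin and M. Zhitlukhin, ``Relative growth optimal strategies in an asset market game,'' \emph{Ann. Finance}, 2020, arXiv:1908.01171.
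\bibitem{ZDW} Y. Zhang, J. C. Duchi, and M. J. Wainwright, ``Communication-efficient algorithms for statistical optimization,'' \emph{J. Mach. Learn. Res.}, vol. 14, 2013.
\bibitem{BY} P. B\"uhlmann and B. Yu, ``Analyzing bagging,'' \emph{Ann. Statist.}, vol. 30, 2002.
\bibitem{SC} L. A. Stefanski and R. J. Carroll, ``Deconvoluting kernel density estimators,'' \emph{Statistics}, vol. 21, 1990.
\bibitem{SS} G. Schmeisser and F. Stenger, ``Sinc approximation with a Gaussian multiplier,'' \emph{Sampl. Theory Signal Image Process.}, vol. 6, 2007.
\bibitem{ES} P. S. Efraimidis and P. G. Spirakis, ``Weighted random sampling with a reservoir,'' \emph{Inform. Process. Lett.}, vol. 97, 2006.
\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.
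\end{thebibliography}
\end{document}
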